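# A SHORT CONVERGENCE PROOF FOR THE WEIGHTED PSEUDOINVERSE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaarmann's convergence theorem for $m\ge n$ nonlinear equations in $n$ unknowns, weighted by the pseudoinverse of the initial Jacobian, is derived from one triangle inequality and one induction. As in the original, the Jacobian is Lipschitz continuous and of full rank in a ball, its pseudoinverse is bounded there, and the projected initial residual is sufficiently small. No perturbation theory of projectors or generalized inverses is used. One term of the original smallness condition can be dropped, and the convergence is shown to be quadratic. The argument also avoids a matrix identity in the original proof that can fail for $m>n$.

**Key words:** nonlinear equations, weighted pseudoinverse, Newton's method, semilocal convergence.

An overdetermined system can be made square by multiplying it by a fixed weighting matrix. Theorem 1 of Vaarmann [1] gives conditions for the resulting iteration to converge when the weight is the pseudoinverse of the initial Jacobian. Its proof follows a product of two orthogonal projectors, one of which moves with the iterate, and most of the work goes into controlling that motion. Only the fixed projector is needed. Once the other is removed, the classical argument of Mysovskikh [2] for square systems goes through with one additional term.

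## METHODS

Let $F:D\subset R^n\to R^m$ with $m\ge n$, and let $S=\{x:\|x-x_0\|\le\rho\}\subset D$. Vector norms are Euclidean, matrix norms are the induced ones, and $[\cdot]^+$ is the Moore–Penrose inverse. Put

$$J(x)=F'(x),\qquad W=J(x_0)^+,\qquad P_{R(x)}=J(x)J(x)^+,\qquad P_0=J(x_0)W .$$

Thus $P_{R(x)}$ and $P_0$ are the orthogonal projectors onto the ranges of $J(x)$ and $J(x_0)$, and $W=WP_0$.

**1.** The method in question is

$$x_{k+1}=x_k-[WJ(x_k)]^{-1}WF(x_k). \tag{1}$$

**Theorem 1.** *Suppose that for all $x,y\in S$*

1° *$F$ is Fréchet differentiable at $x$ and $\|J(x)^+\|\le C$;*

2° *$\|J(x)-J(y)\|\le L\|x-y\|$;*

3° *$J(x)$ has rank $n$.*

*Put $\eta=C\|P_0F(x_0)\|$ and $\tilde N=CL\|I-P_0\|$, and let $\delta$ and $r$ satisfy*

$$\tilde Nr+\tfrac12CL\eta\le\delta<1,\qquad r=\frac{\eta}{1-\delta}\le\rho. \tag{2}$$

*Then the sequence* (1) *is well defined and converges to a point $x^*$ with $P_0F(x^*)=0$, hence with $P_{R(x^*)}P_0F(x^*)=0$. Moreover,*

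$$\|x_k-x_0\|\le r,\qquad \|x_k-x^*\|\le r\delta^k .$$

**Proof.** Write $\theta=\tilde Nr<1$, and let $\|x-x_0\|\le r$ and $v\in R^n$. Since $(I-P_0)J(x_0)=0$, we have

$$J(x)v=P_0J(x)v+(I-P_0)[J(x)-J(x_0)]v .$$

By 3°, multiplying by $J(x)^+$ turns the left side into $v$. Conditions 1° and 2° then give

$$(1-\theta)\|v\|\le C\|P_0J(x)v\|. \tag{3}$$

As $P_0=J(x_0)W$, it follows that the square matrix $WJ(x)$ has trivial kernel. So the step $s_k=x_{k+1}-x_k$ is defined whenever $\|x_k-x_0\|\le r$, and by (1) it satisfies

$$P_0J(x_k)s_k=-P_0F(x_k). \tag{4}$$

We show by induction that $\|s_k\|\le\eta\delta^k$. This holds for $s_0=-WP_0F(x_0)$. If it holds for $s_0,\dots,s_k$, then $x_0,\dots,x_{k+1}$ lie within $\eta/(1-\delta)=r$ of $x_0$, so $s_{k+1}$ is defined. By (4), Taylor's formula and 2°,

$$\|P_0F(x_{k+1})\|=\big\|P_0[F(x_{k+1})-F(x_k)-J(x_k)s_k]\big\|\le\tfrac12L\|s_k\|^2. \tag{5}$$

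Apply (3) with $x=x_{k+1}$ and $v=s_{k+1}$. Using (4), (5), $\|s_k\|\le\eta$ and (2), we obtain

$$(1-\theta)\|s_{k+1}\|\le\tfrac12CL\|s_k\|^2\le(\delta-\theta)\|s_k\|\le(1-\theta)\,\delta\|s_k\|, \tag{6}$$

which completes the induction. Summing the steps gives the limit $x^*$ and the bound $\|x_k-x^*\|\le r\delta^k$. Letting $k\to\infty$ in (5) gives $P_0F(x^*)=0$. ∎

**Remark 1.** Theorem 1 contains Theorem 1 of [1]. That theorem assumes 1°–3°, defines $r\le\rho$ as in (2), and takes

$$\delta=\bar N+\tilde Nr+\tfrac12LC^2\|P_0F(x_0)\| .$$

Here $\bar N=\lambda CL\bar N''\ge0$, where $\lambda$ bounds the norms of the matrices $[WJ(x_k)]^{-1}W$ and $\bar N''$ bounds $\|(I-P_{R(x)}P_0)F(x)\|$ on $S$. The condition printed there is $\delta\le1$, but $r$ is defined only for $\delta<1$. Since $\bar N\ge0$, these $\delta$ and $r$ satisfy (2), and every conclusion of that theorem follows with the same constants. The bounds $\lambda$ and $\bar N''$ are not needed.

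**Remark 2.** Under the same assumptions the convergence is quadratic, in the sense that

$$\|x_k-x^*\|\le r\,\delta^{2^k-1}.$$

If $\eta=0$, the sequence is constant. Otherwise put $t_k=\|s_k\|/\eta$. The first inequality in (6), together with $\tfrac12CL\eta\le(1-\theta)\delta$, gives $t_{k+1}\le\delta t_k^2$. Since $t_0\le1$, we get $t_k\le\delta^{2^k-1}$, and it remains to sum over the indices from $k$ on.

**2.** The proof in [1] starts by replacing $[WJ(x_k)]^{-1}W$ with $J(x_k)^+P_0$, on the strength of the rule $(AB)^+=B^+A^+$. This rule holds when $A$ has full column rank and $B$ has full row rank (see [3] for the exact conditions). For $A=W$, $B=J(x_k)$ and $m>n$, the factors have the opposite shapes, and the example below shows that the replacement can change the iterates. The estimates in [1] therefore concern the method

$$x_{k+1}=x_k-J(x_k)^+P_0F(x_k). \tag{7}$$

Theorem 1 does not depend on this method. We treat it as well, so that the result of [1] is established under either reading.

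**Proposition.** *Under the assumptions of Theorem* 1, *its conclusions also hold for the sequence* (7).

**Proof.** Keep the notation $\theta$ and $s_k$, and put $b_k=\|P_0F(x_k)\|$ and $P_k=P_{R(x_k)}$. We show by induction that $Cb_k\le\eta\delta^k$, which is an equality for $k=0$. If it holds up to $k$, then $\|s_j\|\le Cb_j\le\eta\delta^j$ for $j\le k$, so $x_0,\dots,x_{k+1}$ lie within $r$ of $x_0$. The vector $u=WP_0F(x_k)$ satisfies $J(x_0)u=P_0F(x_k)$ and $\|u\|\le Cb_k$. Hence

$$P_0F(x_k)+J(x_k)s_k=(I-P_k)J(x_0)u=(I-P_k)[J(x_0)-J(x_k)]u .$$

The norms $\|I-P_k\|$ and $\|I-P_0\|$ are both $0$ if $m=n$ and both $1$ if $m>n$. The displayed vector thus has norm at most $\theta b_k$, and Taylor's formula gives

$$b_{k+1}\le\theta b_k+\tfrac12LC^2b_k^2\le\big(\theta+\tfrac12CL\eta\big)b_k\le\delta b_k .$$

This completes the induction. Summing the steps gives the limit and its error bound, and $b_k\to0$ gives $P_0F(x^*)=0$. ∎

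## MOTIVATION OF THE PROOF

The quantity estimated in [1] is $\|P_{R(x_k)}P_0F(x_k)\|$. To pass from one iterate to the next, that proof needs a Lipschitz lemma for $x\mapsto P_{R(x)}$, quoted from earlier papers. It also needs a bound on how far $P_{R(x)}P_0$ is from being idempotent, a bound on the remaining part of the residual throughout $S$, and the reverse order rule.

All four become unnecessary when (1) is read as Newton's method for the square system $WF(x)=0$. Equation (4) then cancels the linear part of the projected residual exactly. What remains is to bound a step by its projected image, which is inequality (3).

The link between (1) and the equation $WF(x)=0$ is not new. The matrix

$$[WJ(x)]^{-1}W=\big[I+W(J(x)-J(x_0))\big]^{-1}W$$

is an outer inverse of $J(x)$, and the closest earlier work is that of Nashed and Chen [4]. They extend the Kantorovich and Mysovskikh theories to iterations with outer inverses, using Banach-type lemmas and perturbation bounds for such inverses. The invariance of Newton's method under a fixed nonsingular weight is the theme of Deuflhard and Heindl [5]. For the unweighted Gauss–Newton method, a semilocal analysis by majorant functions is given in [6].

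Convergence of (1) could also be obtained by quoting two classical theorems, both proved in [7].

- For $m=n$ we have $\tilde N=0$, and the smallness condition amounts to $LC^2\|F(x_0)\|<2$. This is the setting of Mysovskikh's theorem [2].
- For $m>n$ we have $\tilde N=CL$, and (2) implies $CL\eta\le\delta(1-\delta)\le1/4$. This brings $WF$ within the scope of Kantorovich's theorem.

That route needs two cases, the proofs of both theorems, and a conversion of their error bounds into the stated ones. The proof above treats both cases at once and has no majorizing sequence.

The device of bounding each step by the square of the preceding one is Mysovskikh's, and (3) is an elementary estimate of the kind that underlies Banach's lemma. The contribution here is to apply that estimate to $P_0J(x)$, where the loss is exactly the term $\tilde Nr$ already present in Vaarmann's hypothesis. The inequality $\delta-\theta\le(1-\theta)\delta$ then absorbs the loss without changing any constant.

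## AN EXAMPLE

Take $n=1$, $m=2$, $x_0=0$ and, for $a>0$,

$$F(x)=\big(x+\tfrac12x^2-a,\ \tfrac12x^2\big)^{\mathrm T}.$$

Then $J(x)=(1+x,\ x)^{\mathrm T}$ and $W=(1,\ 0)$, and conditions 1°–3° hold everywhere with $C=L=\sqrt2$. Hence $\tilde N=2$ and $\eta=\sqrt2\,a$. For $a\le1/20$, condition (2) holds with $\delta=1/2$ and $\rho=3a$. The hypothesis of [1] also holds, with some $\delta\le1/2$, for all sufficiently small $a$, because $\bar N=O(a)$ on this ball.

The two iteration matrices are

$$[WJ(x)]^{-1}W=\frac{1}{1+x}\,(1,\ 0),\qquad J(x)^+P_0=\frac{1+x}{(1+x)^2+x^2}\,(1,\ 0).$$

Both methods give $x_1=a$. Since $P_0F(a)=(a^2/2,\ 0)^{\mathrm T}\ne0$, their second iterates differ.

Both sequences converge to $x^*=\sqrt{1+2a}-1$, where $J(x^*)^{\mathrm T}F(x^*)=(x^*)^3/2\ne0$. So the limit solves the projected equation, as asserted, but need not be a stationary point of $\|F\|^2$.
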